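# On the efficiency of static importance sampling in Jackson networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider the probability that the total population of a stable open Jackson network with single-server stations reaches $n$ before the network empties. The classical way to estimate it is to simulate the network with other, state-independent, transition rates. This works for some networks and fails for others. We locate the dividing line for arbitrary routing and any number of stations.

For every such change of measure, used in continuous time, and every $p>1$, we determine whether the $p$-th moment of the estimator is finite for large $n$, and we compute its exponential rate. In one boundary case we obtain only a lower bound. Efficiency requires a unique bottleneck and the Parekh–Walrand twist. In that situation there is a critical order $p^*>1$. Relative moments of lower order are bounded in $n$, while those of higher order grow exponentially or are infinite. Hence a number of runs that does not depend on $n$ gives any prescribed relative accuracy and confidence, even when the variance is infinite.

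For queues in series we obtain necessary and sufficient conditions for asymptotic efficiency without any exceptional case. These also cover the uniformized estimator and, for two stations, the estimator based on the jump chain.

*Mathematics Subject Classification:* Primary 65C05; secondary 60F10, 60K25.

*Keywords and Phrases:* Rare event simulation, importance sampling, asymptotic efficiency, exponential twisting, Jackson networks, tandem queues.

## 1. Introduction

Large deviation theory usually suggests one exponential twist for the simulation of a rare event. Whether that twist is efficient is a separate question, because the second moment of the estimator may be dominated by paths that are irrelevant to the probability itself.

Dieker and Mandjes (2005), sharpening work of Sadowsky (1996), answer this question for a family of measures that satisfies a large deviation principle. They also treat sequential sampling, in which the twist is applied until a hitting time, for a one-dimensional random walk on a bounded time interval. Guyader and Touchette (2020) give a criterion for general changes of measure, provided that a joint large deviation principle with the likelihood ratio is available. Neither criterion settles the queueing example that Dieker and Mandjes mention among their motivations. In that example the horizon is unbounded, and the likelihood ratio depends on the time spent on the boundary of the state space.

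The example goes back to Parekh and Walrand (1989). To estimate the probability of a large total backlog in a tandem queue, they proposed to interchange the arrival rate and the smallest service rate. Frater et al. (1991) found the corresponding twist for general Jackson networks. Glasserman and Kou (1995) proved that the tandem estimator is asymptotically efficient in one parameter region and inefficient in another, with a gap in between. For two stations, de Boer (2006) showed that no other state-independent change of measure can be efficient. He also divided the parameter space, partly analytically and partly numerically, into regions of efficiency, exponentially growing error and infinite variance. Attention then turned to state-dependent methods, for which efficiency is known; see Dupuis et al. (2007), Dupuis and Wang (2009) and Blanchet (2013). To our knowledge, no exact criterion for the original method has been proved, even for tandem queues.

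This paper gives such a criterion for every stable open Jackson network with single-server stations. We call a change of measure *static* if it replaces the transition rates by other constants. For the resulting continuous-time estimators we prove three results.

* The $p$-th moment of any static estimator is governed by an auxiliary Jackson network and a constant $c$. Suppose that this network exists and is stable, and that $c$ lies below the decay rate of its busy period. Then the exponential rate of the moment has a closed form. If $c$ equals the decay rate, we obtain a lower bound. In all other cases the moment is infinite for large $n$ (Theorem 1).
* Only the Parekh–Walrand twist can be efficient, and only if the bottleneck is unique (Theorem 2).
* With a unique bottleneck, this twist is efficient precisely when $d-1$ explicit inequalities and one busy-period condition hold, where $d$ is the number of stations. One degenerate boundary case is excluded. Moreover, the estimator *always* has a bounded relative moment of some order $p>1$ (Theorem 3).

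The last statement changes the interpretation of the known counterexamples. With a unique bottleneck, they concern the variance and not the accuracy of the estimate: the number of runs needed is bounded in $n$ (Corollary 1). Chatterjee and Diaconis (2018) and Bai et al. (2021) have shown in other settings that the variance can overstate the required sample size.

For queues in series with arrival rate $\lambda$ and slowest station $b$, the criterion has no exception and is easy to state. The continuous-time estimator is asymptotically efficient if and only if
$$\mu_j-\lambda\ge 2(\mu_b-\lambda)\ \ (j<b),\qquad \frac{\lambda}{\mu_k}\le\Big(\frac{\lambda}{\mu_b}\Big)^2\ \ (k>b),\qquad \mathbb E\,e^{(\mu_b-\lambda)Y}<\infty,$$
where $Y$ is the idle time of station $b$ during a busy period of the network. The third condition does not follow from the first two.

The proofs use no sample-path large deviation principle. We reverse time, as Anantharam et al. (1990) and Blanchet (2013) do for the overflow probability itself. This reduces the problem to exponential moments of the time needed to empty a network.

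Section 2 fixes the notation. Section 3 contains the general results, and Section 4 applies them to queues in series. Section 5 discusses their scope.

## 2. Preliminaries

This section describes the model, the estimators and a family of twists. For the product form and time reversal of Jackson networks, see Kelly (1979).

### 2.1 Jackson networks

Take a strongly connected directed graph without loops on $\{0,1,\dots,d\}$, with a rate $r_{ij}>0$ on each edge and $r_{ij}=0$ otherwise. The vertices $1,\dots,d$ are the stations and $0$ is the outside. Let $e_1,\dots,e_d$ be the unit vectors, and $e_0=0$. Call $i$ *active* at $x\in\mathbb Z_+^d$ if $i=0$ or $x_i>0$. The queue-length process $X$ jumps from $x$ to $x-e_i+e_j$ at rate $r_{ij}$ whenever $i$ is active. Its generator is $\mathcal L$. We write $|x|=\sum_kx_k$ and $y^x=\prod_ky_k^{x_k}$.

Set $\mu_i=\sum_jr_{ij}$ and $\lambda_j=r_{0j}$, and let $P=(r_{ij}/\mu_i)_{i,j\ge1}$ be the routing matrix. Define
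$$G=(I-P)^{-1},\qquad \nu=\lambda G,\qquad \rho_k=\nu_k/\mu_k,\qquad Q_{kj}=G_{kj}/G_{jj}.$$
Then $Q_{kj}$ is the probability that a customer starting at $k$ ever visits $j$, so that $Q_{ki}\ge Q_{kj}Q_{ji}$. With $\rho_0=1$, the loads are the unique solution of $\sum_i\rho_ir_{ik}=\rho_k\mu_k$. We put $\nu_0=\mu_0$.

We assume that the network is *stable*, that is, $\rho_*:=\max_{k\ge1}\rho_k<1$. A station with load $\rho_*$ is a *bottleneck*. The stationary law is $\pi(x)=\pi(0)\rho^x$.

The time reversal is the network with rates $\hat r_{ij}=\rho_jr_{ji}/\rho_i$, and its quantities carry a hat. It has the same $\mu_j$, $\nu_j$ and $G_{jj}$, and
$$\hat Q_{kj}=\frac{\nu_jG_{jk}}{\nu_kG_{jj}}.\tag{2.1}$$

Let $T_B$ be the hitting time of a set $B$, and $T_n$ that of $\{|x|=n\}$. Any nonzero state can be reached from any other without visiting $0$: first bring in the new customers, then remove the old ones. Hence finiteness of $\mathbb E_xe^{cT_0}$ does not depend on $x\ne0$. The *decay rate of the busy period* is
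$$\beta:=\sup\{c:\mathbb E_xe^{cT_0}<\infty\}.$$
A busy period read backwards is a busy period of the reversal, so $\hat\beta=\beta$.

We sometimes drive two copies $X,\tilde X$ by the same Poisson clocks, one for each edge. If $X_0\le\tilde X_0$, then $X_t\le\tilde X_t$ for all $t$, and $|\tilde X_t|-|X_t|$ is nonincreasing.

### 2.2 Importance sampling and efficiency

Fix an initial state $x^\circ\ne0$. We wish to estimate
$$z_n:=\mathbb P_{x^\circ}(A_n),\qquad A_n:=\{T_n<T_0\}.$$
The overflow probability in a busy cycle is a fixed finite mixture of such probabilities.

A *static change of measure* is a family $q=(q_{ij})$ of positive rates on the same edges. Put $\mu_i^q=\sum_jq_{ij}$, and let $N_{ij}$ count the jumps along $(i,j)$ up to $T_n$. The unbiased estimator is
$$Z_n=\mathbf 1_{A_n}\prod_{(i,j)}\Big(\frac{r_{ij}}{q_{ij}}\Big)^{N_{ij}}\exp\Big(\int_0^{T_n}\sum_{i\text{ active at }X_t}(\mu_i^q-\mu_i)\,dt\Big),$$
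and we write $M_n(p)=\mathbb E^qZ_n^p$.

**Definition 1** *For $p>1$, the estimator (or $q$) is* $p$-efficient *if $\limsup_n(M_n(p)/z_n^p)^{1/n}\le1$. It is* asymptotically efficient *if it is $2$-efficient.*

Efficiency of general order is taken from Sadowsky (1996).

### 2.3 Exponential twists

Let $u\in(-1,\infty)^d$, $u_0=0$, $m=(I-P)u$ and $V(x)=(1+u)^x$. The twisted network has rates $r_{ij}(1+u_j)/(1+u_i)$. Its total arrival rate is $\mu_0+\sum_j\nu_jm_j$, and its service rates are $\mu_j-\mu_jm_j/(1+u_j)$. Consequently,
$$\frac{\mathcal LV}{V}(x)=\sum_{j=1}^dm_j\Big(\nu_j-\frac{\mu_j\mathbf 1\{x_j>0\}}{1+u_j}\Big).\tag{2.2}$$
Up to a finite stopping time $T$, the density of the original law with respect to the twisted law is
$$\frac{V(X_0)}{V(X_T)}\exp\int_0^T\frac{\mathcal LV}{V}(X_t)\,dt.\tag{2.3}$$

For a station $j$ and $\gamma>-1$, the *$(j,\gamma)$-twist* is the choice $u_k=\gamma Q_{kj}$. Ignatiouk-Robert and Tibi (2012) use sums of the corresponding functions $V$ as Lyapunov functions. Here $m=\gamma e_j/G_{jj}$, and (2.2) becomes
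$$\frac{\mathcal LV}{V}(x)=-F_j(\gamma)+\frac{\mu_j\gamma\,\mathbf 1\{x_j=0\}}{G_{jj}(1+\gamma)},\qquad F_j(\gamma):=\frac{\gamma}{G_{jj}}\Big(\frac{\mu_j}{1+\gamma}-\nu_j\Big).\tag{2.4}$$
The function $F_j$ is strictly concave. Its maximum is attained at $s_j=\rho_j^{-1/2}-1$ and equals $g_j=(\sqrt{\mu_j}-\sqrt{\nu_j})^2/G_{jj}$. Put $g=\min_jg_j$.

For $0<c\le g$, the equation $F_j(\gamma)=c$ is quadratic. Its roots $0<\gamma_j^-(c)\le s_j\le\gamma_j^+(c)$ satisfy
$$\rho_j(1+\gamma_j^-)(1+\gamma_j^+)=1.\tag{2.5}$$
We define
$$U_k(c)=\max_j\gamma_j^-(c)Q_{kj},\qquad \hat U_k(c)=\max_j\gamma_j^-(c)\hat Q_{kj}.$$

**Lemma 1** *The $(j,\gamma)$-twist has loads $\rho_k(1+\gamma Q_{kj})(1+\gamma\hat Q_{kj})$. If it is stable, its reversal is the $(j,\gamma)$-twist of the reversed network.*

**Proof.** Put $u_k=\gamma Q_{kj}$ and $v_k=\gamma\hat Q_{kj}$. Both $(I-P)u$ and $(I-\hat P)v$ equal $m=\gamma e_j/G_{jj}$. With the proposed loads, the flow into $k$ is $\nu_k(1+u_k)(1+v_k-m_k)$, and the flow out of $k$ is $\nu_k(1+v_k)(1+u_k-m_k)$. These agree, because $m_k=0$ for $k\ne j$ and $u_j=v_j$. The second claim follows by substitution in the formula for the reversed rates. □

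**Lemma 2** *If $0<c<g$, then $U_k(c)<s_k$ and $\hat U_k(c)<s_k$ for all $k$. In particular, every $(j,\gamma_j^-(c))$-twist is stable.*

**Proof.** Put $a_j=\nu_j/G_{jj}$, so that $g_j=a_js_j^2$. For $0\le\gamma\le s_j$,
$$F_j(\gamma)=a_j\gamma\Big(\frac{(1+s_j)^2}{1+\gamma}-1\Big)\ge a_j\gamma^2.$$
Thus $\gamma_j^-\le\sqrt{c/a_j}$. By (2.1), $a_kQ_{kj}=a_j\hat Q_{jk}\le a_j$. Together with $Q_{kj}\le1$, this gives $Q_{kj}\le\sqrt{a_j/a_k}$. Hence $U_k\le\sqrt{c/a_k}<s_k$, and likewise for $\hat U_k$. By Lemma 1, the twisted loads are less than $\rho_k(1+s_k)^2=1$. □

For a bottleneck $b$, the *Parekh–Walrand twist* $q^b$ is the $(b,\rho_*^{-1}-1)$-twist:
$$q^b_{ij}=r_{ij}h_j/h_i,\qquad h_k=1+(\rho_*^{-1}-1)Q_{kb},\qquad h_0=1.$$
It raises the total arrival rate by
$$\kappa:=(\mu_b-\nu_b)/G_{bb},$$
lowers $\mu_b$ by $\kappa$, and leaves the other service rates unchanged.

## 3. The efficiency of static changes of measure

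We first analyse an exponential functional of a stable network. Every moment of every static estimator is then reduced to this functional.

### 3.1 Exponential moments of the overflow time

For $c>0$ and $y\in(0,\infty)^d$, let
$$H_n=\mathbb E_{x^\circ}\big[e^{cT_n}y^{X_{T_n}};A_n\big].$$
For $c\le g$, let $R=\max_k\rho_ky_k(1+\hat U_k(c))$.

**Proposition 1** *In a stable network, $0<\beta\le g$, and the following hold.*

*(i) If $c<\beta$, then $H_n^{1/n}\to R$.*

*(ii) If $c=\beta$, then $\liminf_nH_n^{1/n}\ge R$. The inequality is strict if $\beta<g$.*

*(iii) If $c>\beta$, then $H_n=\infty$ for all large $n$.*

The proof requires a reversal formula and three lemmas. Write
$$f(x)=\mathbb E_xe^{cT_0},\qquad f_n(x)=\mathbb E_x[e^{cT_0};T_0<T_n],$$
$$\Gamma_n(x,x')=\mathbb E_x\int_0^{T_0\wedge T_n}e^{ct}\mathbf 1\{X_t=x'\}\,dt.$$
The symbol $\asymp$ means that each side is at most a constant times the other, for all large $n$. Infinite values are allowed.

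Appending a fixed path shows that $\Gamma_n(x,x')\asymp\Gamma_n(x,x'')$ for fixed nonzero $x',x''$, uniformly in $0<|x|<n$. Decomposing at the last jump therefore gives
$$f_n(x)=\sum_j\Gamma_n(x,e_j)r_{j0}\asymp\Gamma_n(x,x').\tag{3.1}$$
The same holds without killing at $T_n$. Similarly, $H_n=(\lambda\cdot y)\sum_{|x|=n-1}\Gamma_n(x^\circ,x)y^x$. Time reversal gives $\rho^x\Gamma_n(x,x')=\rho^{x'}\hat\Gamma_n(x',x)$, so
$$H_n\asymp\sum_{|x|=n-1}\rho^xy^x\hat f_n(x).\tag{3.2}$$

As a first consequence we recover bounds of the type given by Glasserman and Kou (1995):
$$C^{-1}\rho_*^n\le z_n\le Cn^{d-1}\rho_*^n.\tag{3.3}$$
The upper bound follows from (3.2), which is also valid for $c=0$, with $y\equiv1$. For the lower bound, note that $h^{X_t}$ is a submartingale by (2.4). Optional stopping gives $\rho_*^{-1}\le1+\rho_*^{-n}\mathbb P_{e_b}(A_n)$, and $e_b$ can be reached from $x^\circ$ along a fixed path.

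The first lemma constructs a Lyapunov function with controlled growth in each coordinate. The smoothing of its exponent is in the spirit of Dupuis et al. (2007).

**Lemma 3** *Let $0<c<\tilde c<g$. There is a finite set $B$ such that $\mathbb E_xe^{cT_B}\le(1+U(\tilde c))^x$ for all $x$. If also $c<\beta$, then*
$$f(x)\le C(1+U(\tilde c))^x.\tag{3.4}$$

**Proof.** Write $U=U(\tilde c)$. By Lemma 2, $\gamma_j^-(\tilde c)\le U_j<s_j$, so $F_j(U_j)\ge\tilde c$. Also $U_k\ge Q_{kj}U_j$. Consider
$$S=\{u=Gm:\ m\ge0,\ u\le U\}.$$
For $u\in S$ and every $k$,
$$\sum_jm_j\Big(\frac{\mu_j}{1+u_j}-\nu_j\Big)\ge\tilde c\sum_j\frac{m_jG_{jj}}{U_j}\ge\tilde c\sum_j\frac{m_jG_{jj}Q_{kj}}{U_k}=\tilde c\,\frac{u_k}{U_k}.\tag{3.5}$$

Let $\Theta$ be the image of $S$ under $\theta_k=\log(1+u_k)$, with $\theta_0=0$. The constraint $m_j\ge0$ reads $\sum_ir_{ji}e^{\theta_i-\theta_j}\le\mu_j$. Hence $\Theta$ is a compact convex subset of $\mathbb R_+^d$. It contains $0$ and a strictly positive vector. For $K>0$, define
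$$W(x)=\max_{\theta\in\Theta}\big[\theta\cdot x-\tfrac K2\|\theta\|^2\big].$$
On $\mathbb Z_+^d$ we have $1\le e^{W(x)}\le(1+U)^x$, and $W(x)\to\infty$ as $|x|\to\infty$. The maximizer $\theta(x)=\nabla W(x)$ is the projection of $x/K$ on $\Theta$, so it is $1/K$-Lipschitz. Thus $W(x+v)\le W(x)+\theta(x)\cdot v+1/K$ for every jump $v$.

Let $u$ and $m$ correspond to $\theta(x)$. They have two properties.

First, $m_j=0$ whenever $x_j=0$. Otherwise we could lower $u_j$ slightly without leaving $S$. This would reduce $\|\theta\|$ and leave $\theta\cdot x$ unchanged.

Second, $\max_ku_k/U_k=1$ outside a finite set $B$. Indeed, if this maximum is below $1$, then $(1+\eta)u\in S$ for small $\eta>0$. Differentiating at $\eta=0$ gives
$$\sum_k(x_k-K\theta_k)\frac{u_k}{1+u_k}\le0.$$
Since $\theta_k\le u_k\le U_k$, it follows that $W(x)\le\theta\cdot x\le CK$. This holds for finitely many $x$ only.

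By these two properties, (2.2) and (3.5), we have for $x\notin B$
$$e^{-W}\mathcal Le^W(x)\le-\tilde c+C(e^{1/K}-1),$$
where $C$ does not depend on $K$. Choose $K$ so that the right side is at most $-c$. Then $e^{ct+W(X_t)}$, stopped at $T_B$, is a supermartingale. This proves the first claim. The strong Markov property gives (3.4) with $C=\max_Bf$. □

The inequality $\beta\le g$ in the next lemma also follows from Theorem 3 of Ignatiouk-Robert and Tibi (2012).

**Lemma 4** *We have $0<\beta\le g$. Suppose that $c=\beta<g$. Then $f(x)=\infty$ for $x\ne0$. Moreover, there are $\delta>0$ and a finite set $B\supset\{|x|\le1\}$ such that $f_n\ge e^{\delta n}$ on $B\setminus\{0\}$ for large $n$.*

**Proof.** Suppose that $g<c<\beta$, and choose $j$ with $g_j=g$. For $0<\gamma<s_j$, the $(j,\gamma)$-twist $\mathbb P^\gamma$ is stable by Lemma 2. By (2.3) and (2.4),
$$f(x)\ge\mathbb E_x^\gamma e^{(c-g)T_0}\ge(c-g)\,\mathbb E_x^\gamma T_0.$$
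Its mean busy period $(1/\pi^\gamma(0)-1)/\mu_0^\gamma$ is thus bounded in $\gamma$. But the load of $j$ tends to $1$ as $\gamma\uparrow s_j$, so $\pi^\gamma(0)\to0$. This contradiction gives $\beta\le g$.

Now let $\beta<g$ and fix $c_1\in(\beta,g)$. Take $B$ from Lemma 3 for $c_1$, and enlarge it to contain $\{|x|\le1\}$. Let $\sigma$ be the first time of a jump that ends in $B$. The total jump rate at a nonzero state exceeds $g$, so $\mathbb E_xe^{c_1\sigma}<\infty$ for $x\in B\setminus\{0\}$.

For $0\le s\le c_1$, put $K_s(x,x')=\mathbb E_x[e^{s\sigma};X_\sigma=x']$. As a matrix on $B\setminus\{0\}$, $K_s$ is irreducible and continuous in $s$, and
$$\mathbb E_xe^{sT_0}=\sum_{\ell\ge0}\sum_{x'\in B\setminus\{0\}}K_s^\ell(x,x')K_s(x',0).$$
This is finite exactly when $K_s$ has spectral radius below $1$, which is the case at $s=0$. By continuity, $\beta>0$ and $K_\beta$ has spectral radius $1$. In particular $\mathbb E_xe^{\beta T_0}=\infty$.

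Let $K^{(n)}$ be defined like $K_\beta$, with the restriction $\sigma<T_n$. By Hölder's inequality and (3.3), there is $\delta>0$ such that
$$0\le K_\beta(x,x')-K^{(n)}(x,x')\le(\mathbb E_xe^{c_1\sigma})^{\beta/c_1}\,\mathbb P_x(A_n)^{1-\beta/c_1}\le Ce^{-2\delta n}.$$
If $v>0$ is the Perron vector of $K_\beta$, then $K^{(n)}v\ge(1-C'e^{-2\delta n})v$. Hence $\sum_\ell(K^{(n)})^\ell v\ge e^{2\delta n}v/C'$. At $x$, the left side is at most a constant times $\sum_{x'\in B\setminus\{0\}}\Gamma_n(x,x')$. The last claim now follows from (3.1). □

**Lemma 5** *Let $0<c\le g$, and let $B$ be a finite set containing $0$. For every $k$,*
$$\liminf_n\big(\mathbb E_{(n-1)e_k}[e^{cT_B};T_B<T_n]\big)^{1/n}\ge1+U_k(c).$$

**Proof.** By monotonicity in $c$ and continuity of $U_k$, we may assume that $c<g$. Fix $j$, and let $\mathbb P^\gamma$ be the $(j,\gamma)$-twist with $\gamma=\gamma_j^-(c)$. By (2.3) and (2.4), the expectation is at least
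$$C^{-1}(1+\gamma Q_{kj})^{n-1}\,\mathbb P^\gamma_{(n-1)e_k}(T_0<T_n).$$
The twisted network is stable by Lemma 2. It remains to show that the last probability is $e^{-o(n)}$.

Put $\ell=\lceil\sqrt n\,\rceil$. With probability at least $C^{-\ell}$, the first jumps take $\ell$ customers out of the network, one after the other, along a fixed route. From the resulting state, the coupling of Section 2.1 gives $|X_t|\le n-1-\ell+|X_t^0|$. Here $X^0$ starts empty and is dominated by a stationary copy.

The probability that the stationary copy exceeds level $\ell$ during $[0,n^2]$ is at most $(1+\mu_0^\gamma n^2)\,\pi^\gamma(|x|\ge\ell)$, which tends to zero. By (3.4) for the twisted network, with a small exponent $\epsilon>0$, the probability that $T_0>n^2$ is at most $C^ne^{-\epsilon n^2}$. So from this state, $T_0<T_n$ with probability tending to one. □

**Proof of Proposition 1.** Apply the lemmas to the reversed network and use (3.2). The upper bound in (i) follows from (3.4) as $\tilde c\downarrow c$. The lower bound $R$ in (i) and (ii) follows from Lemma 5 with $B=\{0\}$.

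If $c=\beta<g$, take $B$ from Lemma 4. The process enters $B$ at a nonzero state, so
$$\hat f_n((n-1)e_k)\ge e^{\delta n}\,\hat{\mathbb E}_{(n-1)e_k}[e^{cT_B};T_B<T_n].$$
Lemma 5 then gives the lower bound $e^\delta R$.

For (iii), we may assume that $c$ is below the total jump rate at $x^\circ$, since otherwise the claim is immediate. Let $\sigma$ be the return time to $x^\circ$, and put $\Psi(s)=\mathbb E_{x^\circ}[e^{s\sigma};\sigma<T_0]$. For $\beta<s<c$, the untruncated form of (3.1) shows that $\sum_\ell\Psi(s)^\ell=\infty$. Hence $\Psi(s)\ge1$ and $\Psi(c)>1$. By monotone convergence, $\mathbb E_{x^\circ}[e^{c\sigma};\sigma<T_0\wedge T_n]>1$ for large $n$. Then $\Gamma_n(x^\circ,x^\circ)=\infty$, and so $H_n=\infty$. □

To obtain bounded relative moments, we must remove the loss in (3.4) in one coordinate.

**Lemma 6** *Let $0<c<\beta$, and let $b$ be a station such that*
$$\rho_k(1+\gamma_b^+\hat Q_{kb})(1+U_k)<1\quad\text{for all }k\ne b.$$
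*Then for each $\epsilon>0$ there is $C$ with $f(x)\le C(1+\gamma_b^-)^{x_b}\prod_{k\ne b}(1+U_k+\epsilon)^{x_k}$.*

**Proof.** We first show that $f(x+x')\le f(x)f(x')$, by a monotonicity argument of the kind used by Baccelli and Foss (1994). Give each station a Poisson service clock and an i.i.d. list of destinations, read at its successive departures. Use these, with common external arrivals, to drive two systems. The first starts from $x+x'$. The second starts from $x$ and receives the customers $x'$ when it first empties.

At each station, the first system always has had at least as many departures as the second. Indeed, suppose this holds just before a clock rings, with equality at that station. The first system then has at least as many customers there, so the property is preserved. When the second system empties for the second time, both have received the same customers, and at least as many have left the first. So the first is empty too. The strong Markov property gives the inequality.

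By (3.4), it remains to prove that $f(v)\le C(1+\gamma_b^-)^n$ for $v=ne_b$, $n\ge1$. Let $\sigma$ be the first time that station $b$ is empty. Define $\Gamma$ like $\Gamma_n$, with killing at $\sigma$.

Before $\sigma$, (2.4) with $\gamma=s_b$ yields a positive local martingale, which gives $\mathbb P_v(X_t=v,\,t<\sigma)\le e^{-g_bt}$. Thus $\Gamma(v,v)\le1/(g_b-c)$. In the same way, $\hat V(x)=\prod_k(1+\gamma_b^+\hat Q_{kb})^{x_k}$ gives
$$\hat{\mathbb E}_x[e^{cT_{\{v\}}};T_{\{v\}}<\sigma]\le\hat V(x)/\hat V(v).$$
By time reversal and (2.5),
$$\Gamma(v,x)=\rho^{x-v}\,\hat\Gamma(x,v)\le\frac{\rho^x\hat V(x)}{\rho^v\hat V(v)}\,\Gamma(v,v)\le\frac{(1+\gamma_b^-)^n}{g_b-c}\,\rho^x\hat V(x).$$
Insert this in
$$f(v)=\sum_{x:\,x_b=1}\Gamma(v,x)\sum_ir_{bi}\,f(x-e_b+e_i).$$
After the factor $(1+\gamma_b^-)^n$ is taken out, the remaining series does not depend on $n$. It converges by (3.4) and the hypothesis. □

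### 3.2 The moments of a static estimator

Fix $q\ne r$ and $p>1$, and set
$$w_{ij}=r_{ij}^p\,q_{ij}^{1-p},\qquad D_i=p\mu_i-(p-1)\mu_i^q.$$
Consider the linear system
$$\varphi_0=1,\qquad D_i\varphi_i=\sum_{j=0}^dw_{ij}\varphi_j\quad(1\le i\le d).\tag{3.6}$$
If it has a positive solution, the *auxiliary network* and the constant $c$ are defined by
$$r'_{ij}=w_{ij}\varphi_j/\varphi_i,\qquad c=\mu_0'-D_0.$$
From now on, primes refer to the auxiliary network. We call $(p,q)$ *regular* if this network exists and is stable.

If a positive solution exists, then $\mu_i'=D_i$ for $i\ge1$. The matrix $(w_{ij}/D_i)_{i,j\ge1}$ is similar to $P'$, so it has spectral radius below $1$, and the solution is unique. By convexity, $w_{ij}\ge pr_{ij}-(p-1)q_{ij}$, with equality only if $q_{ij}=r_{ij}$. Thus $\sum_jw_{ij}\ge D_i$, which gives $\varphi\ge1$ and $c\ge0$.

In fact $c>0$. If $c=0$, then $q_{0j}=r_{0j}$ and $\varphi_j=1$ on all edges $(0,j)$. Likewise, $\varphi_i=1$ at a station forces $q_{ij}=r_{ij}$ and $\varphi_j=1$ on all edges $(i,j)$. Connectivity would give $q=r$.

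For regular $(p,q)$ with $c\le g'$, define
$$R_k(p)=\frac{\rho_k'}{\varphi_k}\Big(1+\max_j\gamma_j'^-(c)\,\hat Q'_{kj}\Big),\qquad R(p)=\max_kR_k(p).\tag{3.7}$$
Computing these numbers requires only linear systems and quadratic equations.

**Theorem 1** *Consider a stable network, a static change of measure $q\ne r$, and $p>1$.*

*(i) If $(p,q)$ is regular and $c<\beta'$, then $M_n(p)^{1/n}\to R(p)$.*

*(ii) If $(p,q)$ is regular and $c=\beta'$, then $\liminf_nM_n(p)^{1/n}\ge R(p)$, with strict inequality if $\beta'<g'$.*

*(iii) In all other cases, $M_n(p)=\infty$ for all large $n$.*

**Proof.** The moment is a sum over jump sequences and an integral over holding times. A jump along $(i,j)$ contributes $w_{ij}$. A holding time $t$ at $x$ contributes $\exp(-t\sum_{i\text{ active}}D_i)$. The sum in the exponent is the total jump rate of the auxiliary network minus $c$, and the factors $\varphi_j/\varphi_i$ telescope. Hence
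$$M_n(p)=\varphi^{x^\circ}\,\mathbb E'_{x^\circ}\big[e^{cT_n}\varphi^{-X_{T_n}};A_n\big].$$
For regular pairs, all claims now follow from Proposition 1.

It remains to show that $(p,q)$ is regular if $M_n(p)<\infty$ for infinitely many $n$. In that case the same is true for every order in $[1,p]$. Regularity is an open condition on the order. It holds at order $1$, where the auxiliary network is the original one. Suppose that $p_1\in(1,p]$ is the first order at which it fails.

At orders in $(1,p_1)$ we have $c\le\beta'\le g'$, by Proposition 1. Stability gives $\mu_0'\le\sum_{j\ge1}D_j$, so all rates $r'_{ij}$ stay bounded. The $w_{ij}$ are bounded away from zero on the edges, so the ratios $\varphi_j/\varphi_i$ along edges are bounded. By connectivity, $\varphi$ is bounded, and we know that $\varphi\ge1$.

A subsequential limit therefore gives a positive solution of (3.6) at $p_1$. The limiting network has loads at most $1$, and $0<c\le g'$ by continuity. Since $g'>0$, no load equals $1$. So $p_1$ is regular, a contradiction. □

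### 3.3 Uniqueness

The next theorem is the network counterpart of Theorem 3 and Corollary 2 of Dieker and Mandjes (2005). For the uniqueness result in the two-station tandem queue, see de Boer (2006).

**Theorem 2** *In a stable network, suppose that a static change of measure $q$ is $p$-efficient for some $p>1$. Then there is exactly one bottleneck $b$, and $q=q^b$.*

**Proof.** By (3.3), $q\ne r$. By Theorem 1, $(p,q)$ is regular, $c\le g'$ and $R(p)\le\rho_*^p$. Let $b$ be any bottleneck, and set
$$\psi_0=1,\qquad\psi_k=\varphi_k(1+\gamma_b'^+Q'_{kb}),\qquad\eta_k=\log(\psi_k/h_k^p).$$
By (2.5), $1/\psi_b\le R_b(p)\le h_b^{-p}$, so $\eta_b\ge0$.

The numbers $w_{ij}\psi_j/\psi_i$ are the rates of the $(b,\gamma_b'^+)$-twist of the auxiliary network. Put $\Delta_i=\sum_jw_{ij}\psi_j/\psi_i-D_i$. Then $\Delta_i=0$ for $i\notin\{0,b\}$, and $\Delta_0+\Delta_b=c-F_b'(\gamma_b'^+)=0$. Since $\rho_0h_0=\rho_bh_b=1$, it follows that $\sum_i\rho_ih_i\Delta_i=0$.

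Consider the flow $J_{ij}=\rho_ih_iq^b_{ij}=\rho_ir_{ij}h_j$. Its inflow at $k$ is $\nu_kh_k$. Its outflow at a station $k$ is $\nu_kh_k-\kappa\mathbf 1\{k=b\}$. In particular, $\sum_{i,j}J_{ij}=\sum_{i\ge0}\rho_ih_i\mu_i$. With $\xi_{ij}=q_{ij}/q^b_{ij}$ and the inequality $e^s\ge1+s$, we obtain
$$\begin{aligned}0=\sum_i\rho_ih_i\Delta_i&=\sum_{(i,j)}J_{ij}\big[\xi_{ij}^{1-p}e^{\eta_j-\eta_i}-p+(p-1)\xi_{ij}\big]\\&\ge(p-1)\sum_{(i,j)}J_{ij}(\xi_{ij}-1-\log\xi_{ij})+\kappa\eta_b.\end{aligned}$$
All terms on the right are nonnegative. Hence $\xi\equiv1$, that is, $q=q^b$. Different bottlenecks give different twists, because $q^b$ changes the service rate of $b$ only. □

### 3.4 Necessary and sufficient conditions

Assume now that $b$ is the only bottleneck and that $q=q^b$. Then $w_{ij}=r_{ij}(h_i/h_j)^{p-1}$. Further, $D_0=\mu_0-(p-1)\kappa$, $D_b=\mu_b+(p-1)\kappa$, and $D_i=\mu_i$ otherwise. Put
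$$\omega=\frac{(p-1)(1-\rho_*)}{1+(p-1)(1-\rho_*)},\qquad\chi_k=1-\omega Q_{kb},\qquad\hat\chi_k=1-\omega\hat Q_{kb}.$$
The $(b,-\omega)$-twist raises $\mu_b$ by exactly $(p-1)\kappa$ and keeps the other service rates. It is therefore the auxiliary network, and
$$\varphi_k=h_k^{p-1}\chi_k,\qquad c=-F_b(-\omega),\qquad\rho_k'=\rho_k\chi_k\hat\chi_k.\tag{3.8}$$
In particular, $(p,q^b)$ is always regular.

Let $Y$ be the time that station $b$ is idle before $T_0$. For the original network, define
$$\zeta=\sup\{t:\mathbb E_{x^\circ}e^{tY}<\infty\}.$$
Since $Y\le T_0$, we have $\zeta\ge\beta>0$. The proof below shows that $R_k(p)$ is defined whenever $(p-1)\kappa<\zeta$. The conditions for efficiency are
$$(p-1)\kappa<\zeta\qquad\text{and}\qquad R_k(p)\le\rho_*^p\ \text{ for all }k\ne b.\tag{3.9}$$

**Theorem 3** *Consider a stable network with a unique bottleneck $b$, and the twist $q^b$. Condition (3.9) holds for all $p>1$ close enough to $1$. Let $p^*\in(1,\infty]$ be the supremum of the orders that satisfy it.*

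*(i) If $1<p<p^*$, then $M_n(p)=O(z_n^p)$.*

*(ii) If $p>p^*$, then $\liminf_n(M_n(p)/z_n^p)^{1/n}>1$. If $(p-1)\kappa>\zeta$, then $M_n(p)=\infty$ for all large $n$.*

*(iii) Unless both $(p-1)\kappa=\zeta$ and $c=g'$, the twist is $p$-efficient if and only if (3.9) holds.*

**Proof.** Write $t=(p-1)\kappa$.

*The busy-period condition.* By (2.3) and (2.4), for every real $\epsilon$,
$$\mathbb E_xe^{tY+\epsilon T_0}=\chi^x\,\mathbb E_x'e^{(c+\epsilon)T_0}.\tag{3.10}$$
The set of pairs $(t,\epsilon)$ for which the left side is finite is convex, and it contains $(0,\beta/2)$. Together with $Y\le T_0$, this shows that it contains $(t,\epsilon)$ for some $\epsilon>0$ exactly when $t<\zeta$. If it contains $(t,-\epsilon)$ for all $\epsilon>0$, convexity gives $t\le\zeta$. Therefore
$$c<\beta'\iff t<\zeta,\qquad\qquad t>\zeta\implies c>\beta'.\tag{3.11}$$

*Convexity in the order.* Let $t<\zeta$. By Lemmas 3 and 5, $(\hat{\mathbb E}'_{ne_k}e^{cT_0})^{1/n}\to1+\hat U_k'(c)$. By Lemma 1, (3.10) also holds for the reversed networks, with $\hat\chi$ in place of $\chi$. With (3.8), this gives
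$$R_k(p)=\rho_kh_k^{1-p}\lim_n\big(\hat{\mathbb E}_{ne_k}e^{(p-1)\kappa Y}\big)^{1/n}.$$
Use this formula at $p=1$ as well. By Hölder's inequality, $\log(R_k(p)/\rho_*^p)$ is finite and convex on $[1,1+\zeta/\kappa)$. For $k\ne b$, it is negative at $p=1$. Hence (3.9) holds near $1$, and
$$R_k(p)<\rho_*^p\qquad(k\ne b,\ 1<p<p^*).\tag{3.12}$$

*The bottleneck coordinate.* Twisting the auxiliary network with $1+u=1/\chi$ gives $r$, and twisting it with $1+u=h/\chi$ gives $q^b$. Neither twist changes a service rate other than that of $b$, so both are of the form $u=\gamma Q'_{\cdot b}$. Both lower the total jump rate on $\{x_b>0\}$ by $c$, so $F_b'(\gamma)=c$. This identifies the two roots:
$$1+\gamma_b'^-Q'_{kb}=1/\chi_k,\qquad1+\gamma_b'^+Q'_{kb}=h_k/\chi_k.$$
By (3.8), it follows that
$$\frac{\rho_b'(1+\gamma_b'^-)}{\varphi_b}=\rho_*^p,\qquad\rho_k'(1+\gamma_b'^+Q'_{kb})(1+\hat U_k')=R_k(p)\,h_k^p.\tag{3.13}$$

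*Proof of (i).* Since $h_k\le1/\rho_*$, (3.12) and (3.13) verify the hypothesis of Lemma 6 for the reversed auxiliary network. By (3.2), for any $\epsilon>0$,
$$M_n(p)\le C\sum_{|x|=n-1}\rho_*^{px_b}\prod_{k\ne b}(R_k(p)+\epsilon)^{x_k}.$$
For small $\epsilon$, this is $O(\rho_*^{pn})$ by (3.12). Now use (3.3).

*Proof of (ii).* If $t>\zeta$, apply (3.11) and Theorem 1(iii). Otherwise choose $p_1\in(p^*,p)$. Then $(p_1-1)\kappa<\zeta$, so $R(p_1)>\rho_*^{p_1}$. The claim follows from Theorem 1(i) and $M_n(p)\ge M_n(p_1)^{p/p_1}$.

*Proof of (iii).* If (3.9) holds, then $p\le p^*$. By (i) and Theorem 1(i), $R(p_1)\le\rho_*^{p_1}$ for $1<p_1<p$. Formula (3.7) is continuous in the order, so $R(p)\le\rho_*^p$, and the twist is $p$-efficient.

If (3.9) fails and $t\ne\zeta$, inefficiency follows from (3.11) and Theorem 1. Finally, let $t=\zeta$ and $c\ne g'$. Then either $c>\beta'$ or $c=\beta'<g'$. In the first case the moment is eventually infinite. In the second, $\liminf_nM_n(p)^{1/n}>R(p)\ge\rho_*^p$, by Theorem 1(ii) and (3.13). □

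**Corollary 1** *In a stable network with a unique bottleneck, let $\bar Z_{n,N}$ be the average of $N$ independent runs under $q^b$. For $1<p<\min(p^*,2)$, there is a constant $C$ such that, for all large $n$, all $N$ and all $\delta>0$,*
$$\mathbb P\big(|\bar Z_{n,N}/z_n-1|>\delta\big)\le C\delta^{-p}N^{1-p}.$$
*The expected number of transitions in one run is $O(n)$.*

**Proof.** For independent centred variables and $1\le p\le2$, von Bahr and Esseen (1965) prove that $\mathbb E|\sum_i\xi_i|^p\le2\sum_i\mathbb E|\xi_i|^p$. Combine this with Theorem 3(i) and Markov's inequality.

By Lemma 1, station $b$ has load $1/\rho_*$ under $q=q^b$. The function $\sum_kx_kG^q_{kb}$ therefore has drift $\nu_b^q-\mu_b^q\mathbf 1\{x_b>0\}\ge\mu_b^q(\rho_*^{-1}-1)>0$. It is $O(n)$ up to time $T_0\wedge T_n$, so $\mathbb E^q(T_0\wedge T_n)=O(n)$. The jump rates are bounded. □

### 3.5 Relation with the conditions of Dieker and Mandjes

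Under regularity assumptions, Corollary 1 of Dieker and Mandjes (2005) states that a twist $\xi$ is asymptotically efficient exactly when $\inf(I-\xi)+\inf_A(I+\xi)=2\inf_AI$. Insert, formally, the stationary rate function $I(x)=\sum_kx_k\log(1/\rho_k)$, the twist $\xi_k=\log h_k$ and the set $A=\{|x|\ge1\}$. The condition becomes $\rho_k/h_k\le\rho_*^2$ for all $k$.

This is the contribution of $j=b$ to (3.7). Indeed, the argument for (3.13), applied to the reversal, gives $1+\gamma_b'^-\hat Q'_{kb}=1/\hat\chi_k$. The term $j=b$ of $R_k(p)$ thus equals $\rho_kh_k^{1-p}$.

The terms $j\ne b$ and the condition on $\zeta$ have no counterpart in that criterion. They arise because the likelihood ratio grows at rate $\kappa$ while the bottleneck is idle.

## 4. Application: queues in series

Let customers arrive at rate $\lambda$ and visit the stations $1,\dots,d$ in this order. Let $b$ be a slowest station, not necessarily unique, with $\mu_b>\lambda$. Then $Q_{kj}=\mathbf 1\{k\le j\}$, $\hat Q_{kj}=\mathbf 1\{j\le k\}$ and $\kappa=\mu_b-\lambda$. The twist $q^b$ interchanges $\lambda$ and $\mu_b$.

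### 4.1 Three estimators

The interchange can be implemented in three ways, which have different likelihood ratios. Let $Y_n$ be the idle time of $b$ before $T_n$. In each case below, the $p$-th moment has the form
$$M_n(p)=\mathbb E_{x^\circ}\big[h^{(p-1)(x^\circ-X_{T_n})}e^{tY_n};A_n\big]\tag{4.1}$$
for a suitable $t$.

*Continuous time.* By (2.3) and (2.4), $Z_n=h^{x^\circ-X_{T_n}}e^{\kappa Y_n}\mathbf 1_{A_n}$. Thus
$$t=(p-1)(\mu_b-\lambda).$$

*The uniformized chain.* Here fictitious services at empty stations are simulated and enter the likelihood ratio, as in Dupuis et al. (2007). The factor $e^{\kappa Y_n}$ is replaced by $\rho_*^{-N}$, where $N$ counts the fictitious services at $b$. Under the original law and given the path of $X$, $N$ is Poisson with mean $\mu_bY_n$. Thus
$$t=\mu_b(\rho_*^{1-p}-1).$$

*The jump chain, for $d=2$.* At a nonzero state with $x_b=0$, the total jump rate is $\alpha=\lambda+\mu_{3-b}$ before the interchange and $\alpha+\kappa$ after it. The factor $e^{\kappa Y_n}$ is replaced by $(1+\kappa/\alpha)^N$, where $N$ counts the jumps from such states. Given the jump chain, $e^{tY_n}$ has mean $(1-t/\alpha)^{-N}$. Thus
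$$t=\alpha\big(1-(1+\kappa/\alpha)^{1-p}\big).$$

The third value is at most the first, and the first is at most the second. So in all cases
$$0<t\le\mu_b(\rho_*^{1-p}-1).\tag{4.2}$$

### 4.2 Necessary and sufficient conditions

**Theorem 4** *Consider a stable series network, an order $p>1$, and one of the three estimators above, with its value of $t$. The estimator is $p$-efficient if and only if*

*(a) $\mu_j\ge\mu_b+t$ for all $j<b$,*

*(b) $\rho_k\le\rho_*^p$ for all $k>b$,*

*(c) $\mathbb E_{x^\circ}e^{tY}<\infty$.*

**Proof.** Put $z=\mu_b/(\mu_b+t)$, and let primes refer to the $(b,z-1)$-twist. This is the stable series network with
$$\lambda'=\lambda z,\qquad\mu_b'=\mu_b+t,\qquad\mu_j'=\mu_j\quad(j\ne b).\tag{4.3}$$
By (2.3) and (2.4), (4.1) is a constant times $H_n$ for this network, with
$$c=t\Big(1-\frac{\lambda}{\mu_b+t}\Big),\qquad y_k=\frac{\rho_*^{p-1}}{z}\ \ (k\le b),\qquad y_k=1\ \ (k>b).$$
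As in (3.10), condition (c) says that $\mathbb E'e^{cT_0}<\infty$.

The roots of $F_b'=c$ are given by $1+\gamma_b'^-=1/z$ and $1+\gamma_b'^+=1/(\rho_*z)$. They are distinct, so $c<g_b'$. For $\gamma>0$, $F_j'(\gamma)$ is strictly increasing in $\mu_j'$. Hence, when $c\le g'$, we have $\gamma_j'^-\le\gamma_b'^-$ exactly when $\mu_j'\ge\mu_b'$. With $L_k=z(1+\max_{j\le k}\gamma_j'^-)$, the $k$-th term of $R$ equals
$$\frac{\rho_*^{p-1}\rho_kL_k}{z}\ \ (k<b),\qquad\rho_*^pL_b\ \ (k=b),\qquad\rho_kL_k\ \ (k>b).$$
Since $L_k\ge1$ for $k\ge b$, the inequality $R\le\rho_*^p$ implies (a) and (b).

Conversely, assume (a) and (b). By (4.2), all $\mu_j'\ge\mu_b'$. Then $c<g'=g_b'$ and all $L_k\le1$. Also $\rho_k/z\le\rho_*$ for $k<b$. Hence $R=\rho_*^p$.

If the estimator is $p$-efficient, Proposition 1 gives $c\le\beta'$ and $R\le\rho_*^p$. So (a) and (b) hold, and with them $c<g'$ and $R=\rho_*^p$. Proposition 1(ii) now excludes $c=\beta'$, which proves (c).

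If (a)–(c) hold, then $c\le\beta'$ and $c<g'$. Lemma 4 excludes $c=\beta'$, and Proposition 1(i) gives efficiency. □

**Example.** Take $d=2$, $p=2$ and the jump chain. The estimator is asymptotically efficient exactly when (c) holds and
$$\lambda\mu_2\ge\mu_1^2\quad(\text{if }b=1),\qquad\qquad\mu_1^2-\mu_2^2\ge(\lambda+\mu_1)(\mu_2-\lambda)\quad(\text{if }b=2).$$
This is an equivalence for all stable parameter values of the two-station problem of Glasserman and Kou (1995) and de Boer (2006). □

**Example.** For the continuous-time estimator and a unique bottleneck, Theorems 3 and 4 give
$$p^*=\min\Big\{\min_{j<b}\frac{\mu_j-\lambda}{\mu_b-\lambda},\ \ \min_{k>b}\frac{\log\rho_k}{\log\rho_b},\ \ 1+\frac{\zeta}{\mu_b-\lambda}\Big\}.\qquad□$$

### 4.3 The busy-period condition

Condition (c) asks whether the busy period of the network (4.3) has an exponential moment of order $c$. This can be decided from a single integral.

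**Proposition 2** *In a stable Jackson network, let $\Delta(s)=\mathbb P_0(X_s=0)-\pi(0)$. For $c>0$, the busy period has a finite exponential moment of order $c$ if and only if*
$$J:=c\int_0^\infty e^{cs}\Delta(s)\,ds<\pi(0).$$

**Proof.** The monotone coupling gives $\Delta\ge0$. Under $\mathbb P_\pi$, $T_0$ is either zero or a residual busy period. So the moment is finite exactly when $m:=\mathbb E_\pi e^{cT_0}$ is. Decomposing $\pi(0)=\mathbb P_\pi(X_s=0)$ at $T_0$ gives
$$\pi(0)\,\mathbb P_\pi(T_0>s)=\mathbb E_\pi[\Delta(s-T_0);T_0\le s].$$
Multiply by $ce^{cs}$ and integrate. If $m<\infty$, we get $\pi(0)(m-1)=mJ$, so $J<\pi(0)$.

Conversely, put $m_L=\mathbb E_\pi e^{c(T_0\wedge L)}$. Integration over $[0,L]$ gives $\pi(0)(m_L-1)\le m_LJ$. If $J<\pi(0)$, then $m_L$ is bounded in $L$. □

For series networks, $\mathbb P_0(X_s=0)$ is a known function. Blanc (1985) found its Laplace transform for two stations, and Dieker and Warren (2010) treat any number of stations.

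**Example.** Condition (c) cannot be dropped. Let $\lambda=1$, $\mu_1=\dots=\mu_{d-1}=4$ and $\mu_d=2$. For the continuous-time estimator with $p=2$, we have $t=1$ and $\lambda'=c=2/3$. Condition (a) holds strictly, and (b) is empty.

As $d\to\infty$, we have $\pi'(0)\to0$, whereas $\mathbb P_0'(X_s=0)\ge e^{-2s/3}$. For large $d$, Proposition 2, applied with exponent $c/2$, therefore gives $\beta'\le c/2$. The variance is then infinite for all large $n$. By Corollary 1, a bounded number of runs suffices nevertheless. □

## 5. Discussion

The variance of the Parekh–Walrand estimator can be spoiled in two ways. Overflow paths on the scale $n$ may carry too much weight, and the numbers $R_k(p)$ detect this. Alternatively, weight may accumulate during long stays in a bounded set of nonzero states, which makes the moment infinite. The constant $\zeta$ detects this second effect. It has no closed form here, but (3.10) and Proposition 2 reduce it to the transient probability that a Jackson network is empty.

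Corollary 1 does not make state-dependent methods superfluous. When $p^*$ is close to $1$, the guaranteed convergence in $N$ is slow. When $p^*<2$, the corollary does not justify the usual confidence intervals based on the sample variance.

Two cases remain open. For general routing, Theorem 3 does not decide efficiency at the single order $p=p^*$ if both $(p-1)\kappa=\zeta$ and $c=g'$. For the jump-chain estimator, we have an exact criterion only in the two-station tandem queue. In general its weights are not additive over the busy stations, so the reduction of Section 3.2 does not apply. It is, however, the conditional expectation of $Z_n$ given the jump chain. By Jensen's inequality, Theorem 3(i) and Corollary 1 hold for it in every stable network with a unique bottleneck.
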